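\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\sd}{sd}

\title{A Sharp Threshold for Learned Operator Correction on Point Clouds}
\author{Claude}
\date{Autonomous unpublished manuscript}

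\begin{document}
\maketitle

\begin{abstract}
We study linear inverse problems that are stable on a manifold of images, when the manifold is given by a point cloud and the normal operator is replaced by a learned correction.
Existing error bounds contain the error of the correction, so they require ever better training as the noise decreases.
We show that a fixed accuracy is enough.
If the pointwise error on the manifold is below a threshold, then a safeguarded gradient descent with one fixed network and finitely many training pairs converges from any starting point and attains the error rate of the exact operator at every noise level.
The manifold may be nowhere differentiable, as families of images with moving edges are.
For pseudodifferential normal operators of order zero, and under a rigidity condition on the edges, the threshold is exactly half of the largest visible jump.
Above it, even exact data may fail to determine the image.
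The results apply to limited-view photoacoustic tomography.
\end{abstract}

\noindent\textbf{Keywords:} learned operator correction, optimisation on point clouds, inverse problems

\noindent\textbf{Subject classification:} 65J20, 65K10, 65M32, 68T07

\section{Introduction}

The images met in a given application usually have far fewer degrees of freedom than pixels.
A common model places them on a low-dimensional manifold $\cM$ in a Hilbert space $X$, known only through samples.
To recover $x^*\in\cM$ from data $y$ with $\|y-Ax^*\|\le\delta$, one minimises over $\cM$ the energy $\cE(x)=\frac12\|Ax-y\|^2$, whose gradient is
\[
\nabla\cE(x)=Hx-b,\qquad H=A^*A,\qquad b=A^*y .
\]

Often $A$ is too expensive to apply in every iteration.
Hauptmann, Korolev and Thorpe~\cite{HKT} propose to compute $b$ once, to train a network $N$ on pairs $(x_i,Hx_i)$ with $x_i\in\cM$, and to descend along $N(x)-b$ while staying near the point cloud.
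Their hypothesis is that this performs about as well as the exact operator.
In their photoacoustic experiment the corrected iteration first follows the exact one, then drifts away and has to be stopped early.
Their theorems concern exact gradients on $\mathrm C^2$ manifolds and leave the hypothesis open.
The purpose of this paper is to determine how accurate $N$ has to be.

\paragraph{Imperfect and learned forward operators.}
Lunz et al.~\cite{Lunz} prove convergence of a learned forward--adjoint correction to a neighbourhood of the exact reconstruction, and train along the iterates to obtain the accuracy they need.
Gai et al.~\cite{Gai} prove convergence of Landweber iteration with a neural surrogate as the noise and the surrogate error both vanish.
Data-driven regularisation by projection~\cite{AKS} works on the span of the training images and lets their number tend to infinity.
Burger, Korolev and Rasch~\cite{BKR} describe the model error by pointwise bounds and obtain rates as these bounds tighten.
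We borrow both the projection and the pointwise bounds, but we keep the model error fixed.

\paragraph{Inverse problems on image manifolds.}
Translating an edge by $t$ changes an image by about $\sqrt t$ in $\mathrm L^2$.
Families of images with moving edges are therefore nowhere differentiable~\cite{DG,Wakin}, and this includes the continuum version of the discs in~\cite{HKT}.
Alberti, Arroyo and Santacesaria~\cite{AAS} show that finitely many measurements of a known operator can determine a point on such a manifold, with H\"older stability.
Our compactness argument is in the same spirit.
However, finitely many bounded test functions change only by $O(t)$ under the translation, so they cannot give an $\mathrm L^2$ error better than $\sqrt\delta$.
Random sketches~\cite{IN} do better when the noise is independent of the sketch, but they need adjoint solves on random vectors and do not use a learned correction.

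\paragraph{Optimisation on point clouds.}
The methods in~\cite{HKT,SAS} estimate tangent spaces and so require smoothness.
Projected gradient descent on an arbitrary cloud converges globally when $A$ is nearly an isometry on the cloud~\cite{GD}, which one cannot expect with a limited view.
We obtain global convergence from an exclusion rule of the kind used in Lipschitz global optimisation~\cite{Piy}.

\paragraph{Main contributions.}
We assume that $A$ is Lipschitz stable on $\cM$, which is necessary for an error $O(\delta)$ even when $A$ is known.
\begin{enumerate}
\item For images with jumps there is a positive threshold below which the pointwise error of $N$ disappears from the reconstruction bound, for any bounded $A$ (Theorems~\ref{thm:contrast} and~\ref{thm:conv}).
\item For pseudodifferential $H$ of order zero and rigid families of edges, the threshold is half of the largest jump of $Hx$. Below it the minimax error is $O(\delta)$. Above it the minimax error is positive at $\delta=0$, for every finite training set (Theorem~\ref{thm:sharp}).
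\item For such $H$, a fixed number of training pairs and a fixed positive training loss bring a regular network below the threshold. With $M$ further images, on which $A$ is never evaluated, the iterates satisfy
\[
\|\xi^k-x^*\|\le C\bigl(2^{-k/P}+\delta+M^{-K}\bigr),
\]
where $P$ is a constant and $K$ is arbitrary (Theorem~\ref{thm:main}).
\end{enumerate}
To our knowledge these are the first results in which a fixed, inexact learned operator gives a convergent regularisation method of optimal order on a nonlinear family of images with edges.

The reason is that a moving edge produces a difference $w$ with $\|w\|_{1}\lesssim\|w\|_2^2$.
A small pointwise error in the gradient therefore contributes only a small multiple of $\|w\|_2^2$ when tested against $w$.
This is a form of the robustness of sharp minima~\cite{Polyak}.
Smooth changes, such as a change of amplitude, have no such protection, but the symmetry of $H$ lets us control them from the training pairs.

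\paragraph{Organisation of the paper.}
Section~\ref{sec:GD} introduces the algorithm and proves convergence on general sets.
Section~\ref{sec:edges} finds the exact threshold.
Section~\ref{sec:learn} treats the training of the network, the refinement of the cloud and photoacoustic tomography, and Section~\ref{sec:concl} concludes.

\section{Gradient Descent with a Fixed Learned Operator}\label{sec:GD}

Let $X=\mathrm L^2(Q)$ be the real Hilbert space over a finite measure space $Q$, with norm $\|\cdot\|$; pixel images are a special case.
Let $A$ be a bounded operator from $X$ to a Hilbert space, with a known bound $\|H\|\le L$, and let $\cM\subset X$ be compact.
A \emph{secant} is a non-zero difference of two points of $\cM$.
We assume that, for some $\kappa>0$,
\begin{equation}\label{eq:stab}
\|Aw\|^2\ge\kappa\|w\|^2\qquad\text{for every secant }w .
\end{equation}
We are given $b$, training pairs $(x_i,z_i)_{i=1}^n$ with $x_i\in\cM$ and $z_i=Hx_i$, and an arbitrary map $N\colon X\to X$.
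In~\cite{HKT}, $N$ is a network applied to $\tilde A^*\tilde Ax$ for a cheap model $\tilde A$.
The training set is \emph{$h$-dense} if every point of $\cM$ is within distance $h$ of it.

\subsection{The filtered gradient}

Let $\Pi$ be the orthogonal projection onto $V=\mathrm{span}\{x_1,\dots,x_n\}$.
Since $H$ is symmetric,
\[
\ip{\nabla\cE(x)}{x_i}=\ip{x}{z_i}-\ip{b}{x_i}.
\]
Hence $\Pi\nabla\cE(x)$ is known exactly at every $x\in X$.
We complement it with the part of the learned gradient that exceeds a tolerance.
Let $S_\eps v=\sgn(v)(|v|-\eps)_+$ denote pointwise soft thresholding, which is $1$-Lipschitz on $X$.
A \emph{tolerance} is a Lipschitz function $\eps\colon X\to[0,\infty)$, usually a constant.
We also allow $\eps\equiv\infty$, in which case $N$ is not used.
Define the \emph{filtered gradient} and the \emph{residual} by
\[
G(x)=\Pi\nabla\cE(x)+S_{\eps(x)}(N(x)-b),\qquad
r(x)=\|\Pi\nabla\cE(x)\|+\|S_{\eps(x)}(N(x)-b)\| .
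\]
The quality of $N$ is measured by its excess over the tolerance,
\[
\eta=\sup_{x\in\cM}\|S_{\eps(x)}(N(x)-Hx)\| .
\]
Thus $\eta=0$ precisely when $\|N(x)-Hx\|_\infty\le\eps(x)$ on $\cM$.

Our analysis rests on the inequality
\begin{equation}\label{eq:key}
\|\Pi Hw\|+\|S_{2\eps(x)}Hw\|\ge c_0\|w\|\qquad\text{for all }x,x'\in\cM,\quad w=x-x' .
\end{equation}
We call a tolerance \emph{admissible} if there are $h_0,c_0>0$ such that~\eqref{eq:key} holds for every $h_0$-dense training set.
The inequality makes the residual equivalent to the reconstruction error.

\begin{lemma}\label{lem:res}
Assume~\eqref{eq:key} and set $\Delta_0=2\sqrt L\,\delta+\eta$. Then
\[
c_0\|x-x^*\|-\Delta_0\le r(x)\le 2L\|x-x^*\|+\Delta_0\qquad\text{for all }x\in\cM .
\]
\end{lemma}

\begin{proof}
Write $g=\nabla\cE(x)$, $\eps=\eps(x)$ and $N(x)-b=g+e_0+e_1$, with $|e_0|\le\eps$ and $\|e_1\|\le\eta$.
Pointwise we have $|S_{2\eps}g|\le|S_\eps(g+e_0)|\le|g|$, so
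\[
\|\Pi g\|+\|S_{2\eps}g\|-\eta\le r(x)\le2\|g\|+\eta .
\]
Now use $\|g-H(x-x^*)\|\le\sqrt L\,\delta$ and~\eqref{eq:key}.
\end{proof}

\subsection{Stability from finitely many training pairs}

We first prove~\eqref{eq:key} with an explicit constant for images with two values.
The shapes are arbitrary, and the number of pixels does not enter.

\begin{proposition}\label{prop:two}
Suppose that every $x\in\cM$ has the form $a\one_\Omega$ with $a\ge a_0>0$ and satisfies $\dist(x,V)\le\gamma\|x\|$.
Then for a constant tolerance $\eps$, inequality~\eqref{eq:key} holds with $c_0=\kappa-\gamma L-2\eps/a_0$.
\end{proposition}

\begin{proof}
Let $w=a\one_\Omega-a'\one_{\Omega'}$, where by symmetry $a\ge a'$.
Split $w=w^s+w^e$ with $w^s=(a-a')\one_\Omega$ and $w^e=a'(\one_\Omega-\one_{\Omega'})$.
Both parts are bounded pointwise by $|w|$.
Since $w^s$ is a multiple of a point of $\cM$,
\[
\ip{w^s}{Hw}\le\|w\|\,\|\Pi Hw\|+\gamma L\|w\|^2 .
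\]
Since $|Hw|\le|S_{2\eps}Hw|+2\eps$,
\begin{equation}\label{eq:edge}
\ip{w^e}{Hw}\le\|w^e\|\,\|S_{2\eps}Hw\|+2\eps\|w^e\|_1 ,
\end{equation}
and $\|w^e\|_1\le\|w\|^2/a_0$.
Add the two estimates and apply~\eqref{eq:stab}.
\end{proof}

In general the training pairs control all secants except those that escape to fine scales.
We say that secants $w_k=x^k-\tilde x^k$ \emph{concentrate} if $w_k\to0$ and $Hw_k/\|w_k\|\rightharpoonup0$ weakly.

\begin{lemma}\label{lem:compact}
A tolerance is admissible if every concentrating sequence satisfies
\[
\limsup_{k\to\infty}\|S_{2\eps(x^k)}Hw_k\|/\|w_k\|>0 .
\]
\end{lemma}

\begin{proof}
Suppose it is not admissible.
Then for each $k$ there are a $1/k$-dense training set, with projection $\Pi_k$, and a secant $w_k=x^k-\tilde x^k$ such that
\begin{equation}\label{eq:contra}
\|\Pi_kHw_k\|+\|S_{2\eps(x^k)}Hw_k\|\le\|w_k\|/k .
\end{equation}
Along a subsequence, $u_k=w_k/\|w_k\|$ converges weakly to some $u$ in the closed span of $\cM$.
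We have $\Pi_kx\to x$ for every $x\in\cM$, and hence $\Pi_ku\to u$. Therefore
\[
\|Au\|^2=\lim_k\ip{u}{Hu_k}=\lim_k\ip{u}{\Pi_kHu_k}=0 .
\]
If $w_k\not\to0$, then $u$ is a normalised secant by compactness of $\cM$, contrary to~\eqref{eq:stab}.
So the sequence concentrates, and~\eqref{eq:contra} contradicts the hypothesis.
\end{proof}

We say that $\cM$ has \emph{contrast} $a_0>0$ if every sequence of secants $w_k\to0$ splits as $w_k=w_k^s+w_k^e$, where
\[
\{w^s_k/\|w_k\|\}\text{ is relatively compact in }X,\qquad
\limsup_{k\to\infty}\|w_k^e\|_1/\|w_k\|^2\le1/a_0 .
\]
For piecewise smooth images, $a_0$ is the smallest jump (Lemma~\ref{lem:geom}).

\begin{theorem}\label{thm:contrast}
Assume~\eqref{eq:stab}.
\begin{enumerate}
\item If $\cM$ has contrast $a_0$, then every constant tolerance $\eps<\kappa a_0/2$ is admissible.
\item If $\cM$ lies in a finite-dimensional $\mathrm C^1$ submanifold of $X$, then $\eps\equiv\infty$ is admissible.
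\end{enumerate}
\end{theorem}

\begin{proof}
Let $w_k$ concentrate.
In the first case, compactness and weak convergence give $\ip{w_k^s}{Hw_k}=o(\|w_k\|^2)$, so
\begin{equation}\label{eq:edgeonly}
(\kappa-o(1))\|w_k\|^2\le\ip{w_k^e}{Hw_k}.
\end{equation}
Also $\|w_k^e\|\le C\|w_k\|$.
By~\eqref{eq:edge} we get $\kappa-2\eps/a_0-o(1)\le C\|S_{2\eps}Hw_k\|/\|w_k\|$, and Lemma~\ref{lem:compact} applies.

In the second case, a subsequence of $w_k/\|w_k\|$ converges strongly to a unit tangent vector $u$.
Then $Hu=0$, whereas~\eqref{eq:stab} gives $\|Au\|^2\ge\kappa$.
So no sequence concentrates.
\end{proof}

\begin{remark}
The second part uses no thresholding and holds in any Hilbert space.
It says that no network is needed on a smooth manifold.
Relatedly, when the cloud is the training set, the local PCA directions in \cite[Algorithm~1]{HKT} lie in $V$, so that algorithm can be run with exact gradients using only the pairs and $b$.
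\end{remark}

\subsection{Gradient descent on the point cloud}

Let $\cP\subset X$ be a finite cloud, typically much larger than the training set, and put
\[
h=\max\Bigl\{\dist(x^*,\cP),\ \max_{\xi\in\cP}\dist(\xi,\cM)\Bigr\}.
\]
Algorithm~\ref{alg} alternates a step along $-G$ with a projection onto the cloud.
By Lemma~\ref{lem:res}, a large residual certifies that the solution is not nearby.
We therefore delete a ball around each point visited, which keeps the projection from returning there.

\begin{algorithm}[ht]
\caption{Filtered Gradient Descent on a Point Cloud}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} cloud $\cP$, pairs $(x_i,z_i)$, correction $N$, tolerance $\eps$, backprojection $b$, bound $L$, step size $\tau>0$, initial point $\xi^0\in\cP$.
\State \textbf{Output:} iterates $\xi^k$, kept constant if the loop stops.
\State Set $\tilde\xi^0=\xi^0$ and $\cP^0=\cP$.
\For{$k=0,1,2,\dots$}
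\State Set $\cP^{k+1}=\{\xi\in\cP^k:\|\xi-\tilde\xi^k\|>r(\tilde\xi^k)/(4L)\}$, and stop if it is empty.
\State Let $\tilde\xi^{k+1}$ be a point of $\cP^{k+1}$ nearest to $\xi^k-\tau G(\xi^k)$.
\State Let $\xi^{k+1}$ be whichever of $\xi^k$ and $\tilde\xi^{k+1}$ has the smaller residual.
\EndFor
\end{algorithmic}
\end{algorithm}

In place of smoothness we assume that $\cM$ is \emph{doubling}.
This means that for each $\Lambda\ge1$ there is an integer $P(\Lambda)$ such that, for every $s>0$, any subset of $\cM$ with all mutual distances in $[s,\Lambda s]$ has fewer than $P(\Lambda)$ points.

\begin{theorem}\label{thm:conv}
Let $\cM$ be doubling and let~\eqref{eq:key} hold with $c_0>0$.
If $\cP\not\subset\cM$, assume that $N$ is Lipschitz.
Set $B=3/c_0+2\tau$ and $P=P(32LB+1)$.
Then, for every $\xi^0\in\cP$ and $k\ge0$,
\[
\|\xi^k-x^*\|\le C\bigl(2^{-k/P}\|\xi^0-x^*\|+\delta+\eta+h\bigr).
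\]
The constant $C$ depends only on $c_0$ and $L$ and, if $\cP\not\subset\cM$, on $|Q|$ and the Lipschitz constants of $N$ and $\eps$.
\end{theorem}

\begin{proof}
Let $\xi^\dagger\in\cP$ be nearest to $x^*$.
By Lemma~\ref{lem:res}, together with the Lipschitz continuity of $r$ if $\cP\not\subset\cM$,
\begin{equation}\label{eq:cloud}
c_0\|\xi-\xi^\dagger\|-\Delta\le r(\xi)\le2L\|\xi-\xi^\dagger\|+\Delta\qquad\text{for all }\xi\in\cP,
\end{equation}
where $\Delta=C(\delta+\eta+h)$. We may take $\Delta\ge16Lh$.
Write $r_k=r(\xi^k)=\min_{j\le k}r(\tilde\xi^j)$.

Suppose $r_k>2\Delta$.
For $j\le k$, \eqref{eq:cloud} gives $\|\tilde\xi^j-\xi^\dagger\|>r(\tilde\xi^j)/(4L)$.
Hence $\xi^\dagger\in\cP^{k+1}$ and the loop continues.
Since $\|G\|\le r$ and $\|\xi^k-\xi^\dagger\|\le3r_k/(2c_0)$,
\[
\|\tilde\xi^{k+1}-\xi^\dagger\|\le2\|\xi^k-\tau G(\xi^k)-\xi^\dagger\|\le Br_k .
\]

We claim that $r_{k+P}\le\max\{r_k/2,2\Delta\}$ for all $k$.
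Otherwise $\tilde\xi^{k+1},\dots,\tilde\xi^{k+P}$ all lie within $Br_k$ of $\xi^\dagger$ and have residual above $r_k/2$.
By the deletion rule they are more than $r_k/(8L)$ apart.
As $h<r_k/(32L)$, their nearest points on $\cM$ have mutual distances in $[s,(32LB+1)s]$ with $s=r_k/(16L)$.
This contradicts the choice of $P$.

It follows that $r_k\le\max\{2^{-\lfloor k/P\rfloor}r_0,2\Delta\}$.
Applying~\eqref{eq:cloud} to $\xi^0$ and $\xi^k$ completes the proof.
\end{proof}

\begin{remark}
The algorithm needs no stopping rule and does not use $\delta$.
Its global convergence comes from the deletion rule, and on a manifold $P$ grows exponentially with the dimension.
Some dependence on $P(\cdot)$ is unavoidable if gradients are evaluated only on $\cM$.
Take disjoint sets $Q_0,\dots,Q_q$, the last $q$ of equal and very small measure.
Let $\cM=\{\one_{Q_0\cup Q_j}\}_{j=1}^q$, and let $A$ erase the small set that belongs to $x^*$.
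Proposition~\ref{prop:two} applies with $\kappa=\frac12$, $L=1$ and one training pair.
But $b=\one_{Q_0}$ and $Hx=x$ on $\cM\setminus\{x^*\}$, so finding $x^*$ takes about $q$ evaluations in the worst case.
\end{remark}

\section{The Threshold for Images with Edges}\label{sec:edges}

\subsection{Problem Setup}

From now on $Q\subset\R^m$ is bounded and open, and $\Theta\subset\R^d$ is compact and convex with non-empty interior.
We call $\cM=\{x_\theta:\theta\in\Theta\}$ an \emph{edge manifold} if
\[
x_\theta=f_\theta+a_\theta\one_{\Omega_\theta},\qquad\Omega_\theta=\{\phi_\theta>0\},
\]
where $f,a,\phi$ are smooth in $(\theta,\zeta)\in\R^d\times\R^m$ and the following hold for $\theta,\theta'\in\Theta$.
The function $a_\theta$ has no zeros.
The edge $\Gamma_\theta=\{\phi_\theta=0\}$ is non-empty and $\nabla\phi_\theta\ne0$ on it.
The set $\{\phi_\theta\ge0\}$ and the support of $f_\theta$ lie in a fixed compact subset of $Q$.
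Finally, for some $c>0$,
\begin{equation}\label{eq:nondeg}
\|x_\theta-x_{\theta'}\|_1\ge c|\theta-\theta'| .
\end{equation}
For $w=x_\theta-x_{\theta'}$ we write $D=\Omega_\theta\triangle\Omega_{\theta'}$ and $w=w^s+w^e$, with
\[
w^s=f_\theta-f_{\theta'}+(a_\theta-a_{\theta'})\one_{\Omega_\theta},\qquad
w^e=a_{\theta'}(\one_{\Omega_\theta}-\one_{\Omega_{\theta'}}).
\]
Each point of $D$ lies on the edge of an image whose parameter is between $\theta$ and $\theta'$.
We have $\|w^s\|_\infty+|D|\le C|\theta-\theta'|$, and $|\theta-\theta'|\le C\|w\|$ by~\eqref{eq:nondeg}. Hence
\begin{equation}\label{eq:metric}
\|w\|^2\asymp|D|+|\theta-\theta'|^2 .
\end{equation}

\begin{lemma}\label{lem:geom}
An edge manifold is doubling and has contrast $a_0=\min_\theta\min_{\Gamma_\theta}|a_\theta|$.
\end{lemma}

\begin{proof}
The functions $w^s/\|w\|$ have the form $v+v'\one_{\Omega_\theta}$ with $v,v'$ uniformly bounded and uniformly Lipschitz, so they are relatively compact.
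If $w_k\to0$, then on $D_k$ both $|w_k|$ and $|w_k^e|$ equal $|a_{\theta_k}|+o(1)$, which is at least $a_0-o(1)$.
Thus $|w^e_k|\le(1/a_0+o(1))|w_k|^2$ pointwise, which gives the contrast.

Next consider images with mutual distances in $[s,\Lambda s]$.
By compactness we may assume that $s$ is small.
If $\theta_0$ is the parameter of one of them, the others have parameters $\theta_0+u$ with $|u|\le C\Lambda s$.
Their edges are normal graphs over $\Gamma_{\theta_0}$, with heights $\nu_u$ that are smooth in $u$.
Let $\dot\nu$ be the derivative at $u=0$.
For two of the images,
\[
|D|\asymp\|\nu_u-\nu_{u'}\|_{\mathrm L^1(\Gamma_{\theta_0})}
=\|\dot\nu(u-u')\|_{\mathrm L^1(\Gamma_{\theta_0})}+O(\Lambda s|u-u'|).
\]
Consider the norm $|u|_*=\|\dot\nu u\|_{\mathrm L^1(\Gamma_{\theta_0})}+s|u|$ on $\R^d$.
By~\eqref{eq:metric}, the parameters satisfy $|u|_*\le C_\Lambda s^2$ and $|u-u'|_*\ge s^2/C_\Lambda$.
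Comparing volumes, there are at most $(1+2C_\Lambda^2)^d$ of them.
\end{proof}

We make the following assumption on the operator.
\begin{itemize}
\item[($\Psi$)] $H$ is the restriction to $Q$ of a classical pseudodifferential operator of order zero on a neighbourhood of $\overline Q$, with principal symbol $\sigma(\zeta,\omega)$.
\end{itemize}
Since $H$ is real and symmetric, $\sigma$ is real and even in $\omega$.
As a result $H$ maps jumps to jumps.
This is a standard property of conormal distributions, and we include the argument because we need uniformity in $\theta$.

\begin{lemma}\label{lem:jump}
Under \textup{($\Psi$)} we have $Hx_\theta=R_\theta+j_\theta\one_{\Omega_\theta}$, where $R$ and $j$ are continuous on $\Theta\times\overline Q$ and $j_\theta=a_\theta\,\sigma(\cdot,\nabla\phi_\theta)$ on $\Gamma_\theta$.
\end{lemma}

\begin{proof}
Let $\chi_0$ be a smooth cut-off equal to $1$ near $0$, and put $\alpha_\theta=a_\theta\chi_0(\phi_\theta)$ on $Q$.
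If the support of $\chi_0$ is small, then $\alpha_\theta$ has compact support in $Q$, on which $\nabla\phi_\theta\neq0$.
The function $\mathsf h(t)=\frac1\pi\int_1^\infty\lambda^{-1}\sin(\lambda t)\,\mathrm d\lambda$ differs from the Heaviside function by a smooth function.
So $x_\theta-\alpha_\theta\mathsf h(\phi_\theta)$ is a continuous family in $\mathrm C_c^\infty(Q)$, and its image under $H$ is jointly continuous.

Put $j_\theta=\alpha_\theta\sigma(\cdot,\nabla\phi_\theta)$.
The asymptotic expansion of a pseudodifferential operator on oscillatory functions \cite[Ch.~VIII, \S7]{Taylor} states that
\[
H(\alpha_\theta e^{\pm i\lambda\phi_\theta})=\alpha_\theta\,\sigma(\cdot,\pm\nabla\phi_\theta)e^{\pm i\lambda\phi_\theta}+O(1/\lambda),
\]
uniformly on $\Theta\times\overline Q$.
As $\sigma$ is even, $H(\alpha_\theta\sin\lambda\phi_\theta)=j_\theta\sin\lambda\phi_\theta+O(1/\lambda)$, with a jointly continuous remainder.
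We integrate against $\mathrm d\lambda/(\pi\lambda)$.
The truncated integrals defining $\mathsf h$ converge boundedly, so we may pass to the limit in $X$, and the integral of the remainder converges uniformly.
Hence $H(\alpha_\theta\mathsf h(\phi_\theta))-j_\theta\mathsf h(\phi_\theta)$ is jointly continuous.
\end{proof}

In particular, uniformly on $Q$ as $|\theta-\theta'|\to0$,
\begin{equation}\label{eq:Hw}
Hw=j_\theta(\one_{\Omega_\theta}-\one_{\Omega_{\theta'}})+o(1).
\end{equation}
We define the \emph{largest visible jump} of an image as
\[
J(x_\theta)=\max_{\Gamma_\theta}|j_\theta| .
\]
It is continuous on $\cM$. The symbol may vanish on most of the edge, as it does with a limited view.

We call $\cM$ \emph{rigid} if, for every $\theta_0\in\Theta$ and every open set $U$ meeting $\Gamma_{\theta_0}$, there is $c>0$ such that $|D\cap U|\ge c|D|$ for all $\theta,\theta'$ near $\theta_0$.
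In words, a motion of the edge can be detected on any piece of it.
Discs are rigid (Section~\ref{sec:PAT}).

\subsection{The Exact Threshold}

To state optimality we let the true operator vary near $A$.
Fix a training set, a tolerance and $\beta>0$.
An \emph{instance} at noise level $\delta$ is a tuple $(A',N,x^*,y)$ with $x^*\in\cM$ and, for $H'=A'^*A'$,
\[
\|A'-A\|\le\beta,\qquad\|y-A'x^*\|\le\delta,\qquad\|N(x)-H'x\|_\infty\le\eps(x)\ \text{ for all }x\in\cM .
\]
A \emph{method} is any function of $\cM$, $A$, $\delta$, $N$, $y$, $A'^*y$ and the triples $(x_i,A'x_i,H'x_i)$.
Let $\cR(\delta)$ be the infimum over methods of the supremum over instances of the error in $X$.

\begin{theorem}\label{thm:sharp}
Let $\cM$ be a rigid edge manifold whose edges are not all equal, and assume~\eqref{eq:stab} and \textup{($\Psi$)}.
\begin{enumerate}
\item If $\eps<J/2$ on $\cM$, then $\eps$ is admissible. There are $h_0,\beta_0,C>0$ such that $\cR(\delta)\le C\delta$ for all $\delta\ge0$, all $\beta\le\beta_0$ and every $h_0$-dense training set.
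\item If $\eps>J/2$ on $\cM$, then $\cR(0)>0$ for every $\beta>0$ and every finite training set. Given $q<\infty$, this remains true if $N$ must also be linear, fit the training pairs exactly and satisfy $\|N(x)-H'x\|_q\le\beta$ on $\cM$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Below the threshold.}
Let $w_k=x^k-\tilde x^k$ concentrate, and pass to a subsequence along which both parameters tend to $\theta_0$.
By~\eqref{eq:edgeonly} we have $\|w_k^e\|\ge\kappa\|w_k\|/(2L)$ for large $k$, so $|D_k|\ge c\|w_k\|^2$.
Take a point of $\Gamma_{\theta_0}$ where $|j_{\theta_0}|$ is largest.
By~\eqref{eq:Hw}, it has a neighbourhood $U$ such that $|Hw_k|\ge2\eps(x^k)+\gamma$ on $D_k\cap U$, for some $\gamma>0$ and all large $k$.
Rigidity gives
\[
\|S_{2\eps(x^k)}Hw_k\|^2\ge\gamma^2|D_k\cap U|\ge c\|w_k\|^2 ,
\]
so $\eps$ is admissible by Lemma~\ref{lem:compact}.

If $\|H'-H\|\le c_0/4$, then~\eqref{eq:key} holds for $H'$ with constant $c_0/2$.
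Enlarge $L$ so that it bounds $\|H'\|$, and return any $x\in\cM$ with $r(x)\le2\sqrt L\,\delta$.
By Lemma~\ref{lem:res}, $x^*$ is such a point and every such point is within $C\delta$ of $x^*$.

For the second part we construct two instances that no method can distinguish.
Fix $\gamma\in(0,\frac12)$ so small that $(J+\gamma)/(1-2\gamma)<2\eps$ on $\cM$.

\medskip\noindent\textbf{Choice of an edge point.}
Since the edges are not all equal, there are an interior parameter $\theta_0$ and a direction $u$ such that $u\cdot\nabla_\theta\phi\not\equiv0$ on $\Gamma_{\theta_0}$.
This persists for $\theta$ near $\theta_0$. For such $\theta$, the secant $w=x_{\theta+tu}-x_\theta$ satisfies
\begin{equation}\label{eq:t}
\|w\|^2\asymp\|w\|_1\asymp t,\qquad\|Hw\|_\infty\le J(x_\theta)+o(1)\qquad\text{as }t\downarrow0 .
\end{equation}
As $\kappa\|w\|^2\le\|w\|_1\|Hw\|_\infty$, we get $J(x_\theta)>0$.
By rigidity, the edges $\Gamma_{\theta_0+tu}$ with $t$ small sweep out a set of positive measure in any neighbourhood of a maximum point of $|j_{\theta_0}|$ on $\Gamma_{\theta_0}$.
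The training edges form a null set.
We can therefore fix $x=x_\theta$ satisfying~\eqref{eq:t} and a point $\zeta_*\in\Gamma_\theta$, lying on no training edge, with $|j_\theta(\zeta_*)|\ge(1-\gamma)J(x)$.

\medskip\noindent\textbf{A functional that vanishes on the training set.}
Let $\psi_0$ be the difference of two smooth probability densities supported in $B(\zeta_*,\rho)$, on opposite sides of $\Gamma_\theta$.
By Lemma~\ref{lem:jump}, uniformly in $\bar\theta\in\Theta$ as $\rho\to0$,
\[
\ip{H\psi_0}{x_{\bar\theta}}=j_{\bar\theta}(\zeta_*)\ip{\psi_0}{\one_{\Omega_{\bar\theta}}}+o(1).
\]
The inner product on the right has modulus at most $1$, with equality for $\bar\theta=\theta$.
It vanishes unless $\Gamma_{\bar\theta}$ meets $B(\zeta_*,\rho)$.
In particular $\Pi H\psi_0\to0$.
For a small fixed $\rho$, the bounded function $\psi=(I-\Pi)H\psi_0$ thus satisfies
\begin{equation}\label{eq:psi}
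\psi\perp V,\qquad|\ip{\psi}{x}|\ge(1-2\gamma)J(x),\qquad|\ip{\psi}{\bar x}|\le J(\bar x)+\gamma\ \text{ for all }\bar x\in\cM .
\end{equation}

\medskip\noindent\textbf{The two operators.}
Let $x'=x_{\theta+tu}$, $w=x'-x$ and $W=V+\R x$.
Let $w_0$ be the element of $W$ of least norm with $A(w-w_0)\perp AW$.
It depends linearly on the numbers $\ip{w}{Hv}$, for $v$ in a basis of $W$.
Both $W$ and $HW$ consist of bounded functions, so~\eqref{eq:t} shows that $w_0$ and the orthogonal projection $\Pi_Ww$ are $O(t)$.
Set
\[
w^\sharp=\frac{w-\Pi_Ww}{\|w-\Pi_Ww\|^2},\qquad\tilde\psi=\frac{\psi}{\ip{\psi}{x'}},
\]
so that $\|w^\sharp\|=O(t^{-1/2})$, and define
\[
A_1v=A\bigl(v-\ip{w^\sharp}{v}w_0\bigr),\qquad A_2v=A_1\bigl(v-\ip{\tilde\psi}{v}w\bigr).
\]
Both operators are within $O(\sqrt t)$ of $A$.
We have $A_1=A$ on $W$ and $A_2=A$ on $V$, and
\[
A_2x'=A_1x=Ax=:y .
\]
Moreover $A_1w=A(w-w_0)\perp AW$, so $A_2^*=A_1^*$ on $AW$.
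Hence the two operators give the same backprojection of $y$ and the same training triples.

\medskip\noindent\textbf{A common correction.}
Let $H_l=A_l^*A_l$.
Since $Aw_0\perp A(w-w_0)$, we have $H_1w=H(w-w_0)$, and so $\|H_1w\|_\infty\le J(x)+o(1)$.
For $\bar x\in\cM$,
\[
(H_1-H_2)\bar x=\ip{\tilde\psi}{\bar x}H_1w+\bigl\langle H_1w,\ \bar x-\ip{\tilde\psi}{\bar x}w\bigr\rangle\tilde\psi .
\]
The last term is $O(\sqrt t)$ in $\mathrm L^\infty$.
By~\eqref{eq:psi}, for small $t$ and all $\bar x\in\cM$,
\[
\|(H_1-H_2)\bar x\|_\infty\le\frac{J(\bar x)+\gamma}{1-2\gamma}+o(1)\le2\eps(\bar x).
\]
With $N=\frac12(H_1+H_2)$, both $(A_1,N,x,y)$ and $(A_2,N,x',y)$ are instances at noise level zero, and a method receives the same input from each.
Therefore $\cR(0)\ge\|w\|/2>0$.
Finally, $N$ is linear and fits the pairs.
Its error is bounded in $\mathrm L^\infty$ and is $O(\sqrt t)$ in $\mathrm L^2$, so it tends to zero in $\mathrm L^q$.
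\end{proof}

\begin{remark}
The rate $\delta$ cannot be improved even when $A$ is known, because two images at distance $2\delta/\sqrt L$ can produce the same data.
The operators $A_1$ and $A_2$ still satisfy~\eqref{eq:stab}, with almost the same constant, so the failure in the second part is due to the correction alone.
They are not pseudodifferential, and the theorem does not exclude methods that rely on further structure of the true operator.
\end{remark}

\section{Learned Operator Correction}\label{sec:learn}

To apply Theorem~\ref{thm:conv} we need a network with $\eta=0$ and a cloud with small $h$.
We now obtain both from samples of an edge manifold. The parameters $\theta$ of the samples are not observed.

\subsection{Training the Correction}

By Theorem~\ref{thm:sharp}, a small mean squared error is not sufficient on its own.
It becomes sufficient if the network creates no jumps away from the edges of its input.
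We call $N$ \emph{$(\rho,\gamma)$-regular} if
\[
|N(x_\theta)(\zeta)-N(x_{\theta'})(\zeta')|\le\gamma
\quad\text{whenever}\quad|\theta-\theta'|+|\zeta-\zeta'|\le\rho\ \text{ and }\ \one_{\Omega_\theta}(\zeta)=\one_{\Omega_{\theta'}}(\zeta').
\]
By Lemma~\ref{lem:jump}, for every $\gamma>0$ the operator $H$ is $(\rho,\gamma)$-regular for some $\rho>0$.

The same holds for neural operators with a pointwise linear output layer and hidden layers
\begin{equation}\label{eq:net}
v_{l+1}(\zeta)=\varsigma\Bigl(W_lv_l(\zeta)+\int_Qk_l(\zeta,\zeta')v_l(\zeta')\,\mathrm d\zeta'+b_l(\zeta)\Bigr),\qquad v_0=(x,\tilde A^*\tilde Ax).
\end{equation}
Here $W_l$ is a matrix, $\varsigma$, $k_l$ and $b_l$ are Lipschitz, $\varsigma$ is not a polynomial, and $\tilde A^*\tilde A$ satisfies ($\Psi$).
Indeed, $x\mapsto v_l$ is Lipschitz in $\mathrm L^2$, so the integral and the bias vary by $O(\sqrt\rho)$ in the definition above.
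Each layer thus turns $\gamma$ into at most $C(\gamma+\sqrt\rho)$.

\begin{proposition}\label{prop:train}
Assume \textup{($\Psi$)}, and let the training parameters be independent samples from a distribution with support $\Theta$.
For every constant $\eps>0$ and every sufficiently small $\rho$ there are $\ell_0,c,C>0$ with the following property.
With probability at least $1-Ce^{-cn}$, every $(\rho,\eps/3)$-regular $N$ with
\begin{equation}\label{eq:loss}
\frac1n\sum_{i=1}^n\|N(x_i)-z_i\|^2\le\ell_0
\end{equation}
satisfies $\|N(x)-Hx\|_\infty\le\eps$ for all $x\in\cM$.
Moreover, there is a $(\rho,\eps/3)$-regular network of the form~\eqref{eq:net} that satisfies~\eqref{eq:loss} for every training set.
\end{proposition}

\begin{proof}
Take $\rho$ so small that $H$ is $(\rho,\eps/6)$-regular. Then $N-H$ is $(\rho,\eps/2)$-regular.
Consider the compact set
\[
\cF=\{(\theta,\zeta,1):\phi_\theta(\zeta)\ge0\}\cup\{(\theta,\zeta,0):\phi_\theta(\zeta)\le0\}\subset\Theta\times\overline Q\times\{0,1\}.
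\]
The measure of $\{\zeta'\in Q\cap B(\zeta,\rho/2):\one_{\Omega_\theta}(\zeta')=\iota\}$ is a continuous positive function of $(\theta,\zeta,\iota)\in\cF$.
Let $2m_0>0$ be its minimum.
Cover $\Theta$ by finitely many non-empty relatively open cells of diameter at most $\rho/2$, within each of which $|D|\le m_0$.
By Hoeffding's inequality there is $p_0>0$ such that, with probability at least $1-Ce^{-cn}$, each cell contains at least $p_0n$ training parameters.

Suppose that $|(N-H)(x_\theta)(\zeta)|>\eps$ at some point.
For each training image in a cell containing $\theta$, we then have $|(N-H)(x_i)|>\eps/2$ on a set of measure at least $m_0$.
So the loss exceeds $\ell_0:=p_0m_0\eps^2/4$, which proves the first claim.

For existence we use averages of the input as features, as in~\cite{LLS}.
The polynomial moments of $x_\theta$, the coordinates of $\zeta$ and the pixel value $f_\theta(\zeta)+\iota a_\theta(\zeta)$ are continuous on $\cF$ and separate its points.
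By the Stone--Weierstrass theorem, $R+\iota j$ is a uniform limit of polynomials in finitely many of these features.
Networks with one hidden layer and a continuous non-polynomial activation approximate continuous functions uniformly on compact sets~\cite[Thm.~3.1]{Pinkus}.
Such a network in these features has the form~\eqref{eq:net}.
A uniform error of $\min\{\eps/12,(\ell_0/|Q|)^{1/2}\}$ gives both required properties.
\end{proof}

\subsection{Refining the Point Cloud}

A raw cloud is coarse.
For discs of variable centre, radius and amplitude, \eqref{eq:metric} shows that $M$ samples cannot cover the manifold more finely than a multiple of $M^{-1/7}$.
We synthesise a finer cloud by combining local polynomial weights, as in manifold estimation~\cite{AL}, with interpolation of signed distance functions~\cite{RU}.
For known parameters, a related way of interpolating moving jumps is given in~\cite{Welper}.

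\begin{proposition}\label{prop:refine}
Let $\Theta_0$ be a convex body in the interior of $\Theta$, and let $K\in\mathbb N$.
Let $\theta_1,\dots,\theta_M$ be independent samples from a density on $\Theta_0$ that is bounded below by a positive constant.
With probability at least $1-Ce^{-cM^{1/4}}$, the images $x_{\theta_i}$ yield a cloud $\cP$, of size polynomial in $M$, such that
\[
\max_{\xi\in\cP}\dist(\xi,\cM)+\max_{\theta\in\Theta_0}\dist(x_\theta,\cP)\le CM^{-K}.
\]
\end{proposition}

\begin{proof}
\textbf{Coordinates.}
Let $\mu(\theta)$ be the vector of moments of $x_\theta$ up to degree $q$, which is smooth in $\theta$.
The directional derivatives of $\theta\mapsto x_\theta$ are non-zero measures, since otherwise $\|x_{\theta+tu}-x_\theta\|_1=O(t^2)$, contrary to~\eqref{eq:nondeg}.
By density of polynomials and compactness, $\mu$ embeds a neighbourhood of $\Theta_0$ once $q$ is large.
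We fix such a $q$.
Then $\mu$ has a smooth left inverse $\vartheta$, defined on an open neighbourhood of $\mu(\Theta_0)$ with values in $\Theta$. This inverse is used only in the analysis.

\medskip\noindent\textbf{Weights.}
Put $s=M^{-1/(2d)}$ and $l=4dK$. We may assume that $M$ is large.
With the stated probability, every point of $\Theta_0$ is within $s^{3/2}$ of some $\theta_i$.
For each point $\mu_0$ of a grid of spacing $s^{l+1}$ in moment space, we look for weights $\lambda_i$, supported where $|\mu(\theta_i)-\mu_0|\le s$, such that
\begin{equation}\label{eq:weights}
\sum_i\lambda_i=1,\qquad\sum_i|\lambda_i|\le2,\qquad\Bigl|\sum_i\lambda_i(\mu(\theta_i)-\mu_0)^\alpha\Bigr|\le s^l\quad\text{for }1\le|\alpha|<l .
\end{equation}
This is a linear programme, and only polynomially many grid points need to be tried.
Suppose it is feasible and set $\bar\theta=\vartheta(\mu_0)$.
For smooth $F$, a Taylor expansion of $F\circ\vartheta$ at $\mu_0$ gives
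\begin{equation}\label{eq:reproduce}
\sum_i\lambda_iF(\theta_i)=F(\bar\theta)+O(s^l),
\end{equation}
with a constant controlled by the $\mathrm C^l$ norm of $F$ on $B(\bar\theta,Cs)$.

Let $\theta\in\Theta_0$, and let $\mu_0$ be a grid point nearest to $\mu(\theta)$.
A convex body satisfies an interior cone condition.
By~\cite[Thm.~3.14]{Wendland} there are therefore weights with $\sum_i|\lambda_i|\le2$, supported within $Cs^{3/2}$ of $\theta$, that reproduce the value at $\theta$ of every polynomial of degree less than $l$.
For these weights the last sums in~\eqref{eq:weights} are $O(s^{l+1}+s^{3l/2})$.
So $\mu_0$ is feasible, and $\|x_{\bar\theta}-x_\theta\|=O(s^{l/2})$.
Since $s^{l/2}=M^{-K}$, it remains to construct from each feasible grid point an image within $O(s^{l/2})$ of $x_{\bar\theta}$.

\medskip\noindent\textbf{Images.}
Let $\sd_\theta$ be the signed distance to $\Gamma_\theta$, positive in $\Omega_\theta$.
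It is determined by the image, whose jump set is $\Gamma_\theta$.
It is Lipschitz in $\theta$ and jointly smooth in a fixed tube around the edge.
Set
\[
\hat d=\sum_i\lambda_i\sd_{\theta_i},\qquad\hat x=\sum_i\lambda_ix_{\theta_i}.
\]
Then $\hat d-\sd_{\bar\theta}$ is $O(s)$ everywhere, and it is $O(s^l)$ in the tube by~\eqref{eq:reproduce}.
So the signs of $\hat d$ and $\sd_{\bar\theta}$ agree outside a set $E$ of measure $O(s^l)$.
By~\eqref{eq:reproduce} again, $\hat x=x_{\bar\theta}+O(s^l)$ wherever $|\sd_{\bar\theta}|\ge\sqrt s/2$.

We put $\xi=\hat x$ where $|\hat d|>\sqrt s$.
At any other point $\zeta$, let $e=\pm\nabla\sd_{\theta_i}(\zeta)$, with the sign of $\hat d(\zeta)$ and one fixed $i$ such that $\lambda_i\ne0$.
Define $\xi(\zeta)$ by polynomial extrapolation of the values $\hat x(\zeta+k\sqrt s\,e)$, $k=1,\dots,2l$, to $k=0$.
These nodes lie at distance at least $\sqrt s-O(s)$ from $\Gamma_{\bar\theta}$, on the side given by the sign of $\hat d(\zeta)$.
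On that side $x_{\bar\theta}$ equals a smooth function, for which the extrapolation error is $O(s^l)$.
Hence $\xi$ is bounded and equals $x_{\bar\theta}+O(s^l)$ outside $E$.
This gives $\|\xi-x_{\bar\theta}\|=O(s^{l/2})$, and we let $\cP$ consist of these images.
\end{proof}

We can now combine the results into a statement about the whole method.

\begin{theorem}\label{thm:main}
Let $\cM$ be an edge manifold, and assume~\eqref{eq:stab} and \textup{($\Psi$)}.
Let $\eps>0$ be a constant with $\eps<\kappa a_0/2$ or, under the assumptions of Theorem~\ref{thm:sharp}, with $\eps<\frac12\min_\cM J$.
Take the training set, $\rho$ and $\ell_0$ as in Proposition~\ref{prop:train}, and $\cP$ as in Proposition~\ref{prop:refine}.
With probability at least $1-Ce^{-cn}-Ce^{-cM^{1/4}}$, the following holds for every Lipschitz, $(\rho,\eps/3)$-regular $N$ satisfying~\eqref{eq:loss}.
For all $x^*=x_\theta$ with $\theta\in\Theta_0$, all $\delta\ge0$, all $y$ with $\|y-Ax^*\|\le\delta$ and all $\xi^0\in\cP$, the iterates of Algorithm~\ref{alg} satisfy
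\[
\|\xi^k-x^*\|\le C\bigl(2^{-k/P}+\delta+M^{-K}\bigr)\qquad\text{for all }k\ge0 .
\]
The constants are independent of $n$, $M$, $\delta$ and $k$, and depend on $N$ only through its Lipschitz constant.
\end{theorem}

\begin{proof}
The tolerance is admissible by Lemma~\ref{lem:geom} and Theorem~\ref{thm:contrast}, or by Theorem~\ref{thm:sharp}.
The training set is $h_0$-dense with probability at least $1-Ce^{-cn}$.
Proposition~\ref{prop:train} gives $\eta=0$, and Proposition~\ref{prop:refine} gives $h\le CM^{-K}$.
Since $\cM$ is doubling, Theorem~\ref{thm:conv} applies.
\end{proof}

\subsection{Photoacoustic Tomography}\label{sec:PAT}

We verify the assumptions for a continuum version of the experiment in~\cite{HKT}.
Let $Q=(0.01,0.99)^2$, and let $p$ solve $\partial_{tt}p=\Delta p$ in $\R^2$ with $p=x$ and $\partial_tp=0$ at $t=0$.
The sensor lies on one side of the unit square, and
\[
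(Ax)(\zeta_2,t)=\chi(\zeta_2,t)\,p((0,\zeta_2),t).
\]
Here $\chi\in\mathrm C_c^\infty((0,1)^2)$ is a window equal to $1$ on $[0.01,0.99]^2$.
The images are the discs $a\one_{B(\zeta_c,\varrho)}$.
The parameter $(\zeta_c,\varrho,a)$ ranges over a box $\Theta$ on which $a\ge a_0>0$, $\varrho>0$ and the closed discs lie in $Q$.

\begin{corollary}
The discs form a rigid edge manifold, $A$ satisfies~\eqref{eq:stab} and \textup{($\Psi$)}, and $J\ge a/4$.
Hence Theorem~\ref{thm:sharp} applies, and Theorem~\ref{thm:main} holds for every $\eps\in(0,a_0/8)$.
\end{corollary}

\begin{proof}
For two nearby discs, the displacement of the edge in the direction of a unit vector $e$ is $(\zeta_c-\zeta_c')\cdot e+\varrho-\varrho'$, up to second order.
The $\mathrm L^1$ norm of this function on any arc is a norm of $(\zeta_c-\zeta_c',\varrho-\varrho')\in\R^3$.
So locally $|D\cap U|\asymp|D|\asymp|\zeta_c-\zeta_c'|+|\varrho-\varrho'|$, which proves rigidity.
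Since $|w|\ge a_0$ on $D$ and $|w|=|a-a'|$ on the intersection of the discs, \eqref{eq:nondeg} holds locally. It holds globally by compactness.

Next,
\[
Ax=\frac{\chi}{2(2\pi)^2}\sum_\pm\int e^{i(\zeta_2\omega_2\pm t|\omega|)}\,\widehat x(\omega)\,\mathrm d\omega ,
\]
where $\widehat x$ is the Fourier transform.
For $x$ supported near $\overline Q$, non-stationary phase lets us restrict the two integrals to cones $\pm\omega_1>c|\omega|$, up to a smoothing operator.
On these cones the maps $\omega\mapsto(\omega_2,\pm|\omega|)$ are diffeomorphisms with Jacobian $|\omega_1|/|\omega|$ and disjoint images.
Thus $A$ is a Fourier integral operator of order zero associated with a canonical graph.
The composition theorem~\cite[\S\S25.2--25.3]{Hor} gives ($\Psi$) with
\[
\sigma(\zeta,\omega)=\frac{|\omega|}{4|\omega_1|}\,\chi^2 .
\]
The window is evaluated at the point where the line through $\zeta$ in direction $\omega$ meets the sensor, and at the travel time to that point; compare~\cite[Thm.~3.6]{HN}.
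For horizontal $\omega$ we get $\sigma=\frac14$ on $Q$.
Hence $j_\theta=a/4$ at the rightmost point of each disc.

It remains to prove~\eqref{eq:stab}.
If $Hx=Hx'$, then by Lemma~\ref{lem:jump} the two circles share an arc and the jumps there agree, so $x=x'$.
If~\eqref{eq:stab} failed, there would thus be secants $w_k\to0$ with $Hw_k/\|w_k\|\to0$.
Along a subsequence, $w_k^s/\|w_k\|\to\alpha\one_\Omega$ for a disc $\Omega$ and some $\alpha\in\R$.
The functions $w_k^e/\|w_k\|$ are bounded in $X$ and have supports of vanishing measure, so they tend weakly to zero.
Therefore $\alpha H\one_\Omega=0$, which forces $\alpha=0$ and $|D_k|\ge c\|w_k\|^2$.
By~\eqref{eq:Hw}, $|Hw_k|\ge a_0/8$ on the part of $D_k$ near the rightmost point of $\Omega$.
Rigidity then gives $\|Hw_k\|\ge c\|w_k\|$, a contradiction.
\end{proof}

The amplitudes in~\cite{HKT} are at least $\frac12$.
Take their parameter box as $\Theta_0$ and a slightly larger box as $\Theta$.
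Then any pointwise error below $\frac1{16}$ leaves the rate $\delta$ intact, although part of every circle is invisible to the sensor.

\section{Summary and Conclusions}\label{sec:concl}

A learned normal operator need not become exact for the reconstruction to converge.
The training pairs give some components of the gradient exactly, and these control the smooth variations of the image.
The network only has to reveal misplaced edges, and for rigid families a pointwise error below half of the largest visible jump is enough.
The number of training pairs and the size of the network can then be fixed independently of the noise level.
Only the unlabelled sample has to grow, and for edge manifolds any positive power of $1/\delta$ suffices.

Several limitations remain.
The required training density is explicit in Proposition~\ref{prop:two}, but elsewhere it comes from compactness.
The iteration count grows exponentially with the dimension of the manifold, and each iteration searches the cloud.
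We have assumed exact training data and bounded measurement noise, and we have not tested the method numerically.
Finally, smoothing operators such as the Radon transform violate~\eqref{eq:stab} in $\mathrm L^2$ when edges move, and would need a different measure of accuracy.

\end{document}
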